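# THE COST OF SMALL NOISE IN CONTROL PROBLEMS WITH HIGHER ORDER STATE-VARIABLE INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A control system is perturbed by white noise of intensity $\varepsilon$, and a scalar state constraint of order $p\ge2$ must hold with probability one. The noise reaches the constraint after $r\le p$ integrations, so it may act before the control can. The resulting increase in optimal cost is determined as $\varepsilon\to0$. The system is control-affine, with unrestricted controls, a cost uniformly convex in the control, and global bounds on the data. The noise-free problem is assumed to have a unique solution satisfying a second order sufficient condition.

Boundary arcs cost $\varepsilon^{2p/(4p-2r+1)}$ times a universal constant times an explicit integral involving the density of the constraint multiplier. No assumption is made on the junctions. Where the integrand is positive, the clearance under any asymptotically optimal control, rescaled about a random time, converges in law to one stationary process.

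If instead there are only finitely many nondegenerate touch points, the scale of the cost is $\varepsilon^{(2p-1)/(4p-2r-1)}$ for $r<p$ and $\varepsilon\log(1/\varepsilon)$ for $r=p$. The coefficient is found in both cases.

## 1. Introduction

The solutions of a control problem with a constraint $S(x)\le0$ depend strongly on its order $p$, the number of differentiations of $S$ needed to produce the control. Gamkrelidze [1] treated $p=1$. Bryson, Denham and Dreyfus [2] handled general $p$ by attaching a multiplier to the $p$-th derivative of $S$.

Jacobson, Lele and Speyer [3] attached a nonnegative multiplier to $S$ itself, and showed that their conditions reject trajectories which pass the earlier tests. Their multiplier has a density $\eta$ on boundary arcs and impulses $\nu$ at junctions. For a regular Hamiltonian and odd $p\ge3$ they ruled out the ordinary way of entering a boundary arc, and they solved an example which only touches the boundary. Robbins [4] later showed that third order arcs do occur, and are reached through infinitely many touch points. See [5] for a survey.

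All these trajectories have zero clearance, and none can be followed safely under a disturbance. One would like to know how far from the constraint to stay, what this costs, and which parts of the deterministic theory govern the answer. Without constraints, the cost of small noise is of order $\varepsilon$ at regular points [6]. With constraints, the asymptotic results known to us concern order one [7]–[11]. For higher order, the noise may enter a lower derivative of $S$ than the control does. It then cannot be cancelled, and even feasibility needs proof.

In this paper we answer these questions for every $p\ge2$ and every order $r\le p$ of the noise, under the assumptions of Section 2. Theorem 3 gives the coefficient of $\varepsilon^{2p/(4p-2r+1)}$ in the cost as an integral of a fractional power of $\eta$. It also identifies the motion near the boundary. Theorem 4 treats finitely many nondegenerate touch points, where that coefficient vanishes, and gives the leading term in terms of the impulses $\nu$.

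The main difficulty is to obtain safety with probability one at no cost to leading order. We start from a plan whose expected violation is small, and follow it until the conditional expectation of the violation reaches a threshold. At that moment the plan is replaced by its conditional mean, whose violation is below the threshold with certainty. The remaining noise is passed to singular feedbacks which can absorb any disturbance of bounded intensity.

Thus the multiplier of [3] sets the price of noise. Its density and its impulses give different powers of $\varepsilon$, while the parity of $p$ and the manner of entering an arc play no separate role.

## 2. Preliminaries

**Problem (I)**

$$\text{Minimize } EJ,\qquad J=\Phi(x(T))+\int_0^TL(x,u)\,dt, \tag{1}$$

subject to

$$dx=[f(x)+G(x)u]\,dt+\sqrt\varepsilon\,\sigma(x)\,dW,\qquad x(0)=x_0, \tag{2}$$

and

$$S(x(t))\le0\quad\text{for all }t\in[0,T],\text{ almost surely}. \tag{3}$$

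Here $W$ is a Brownian motion on any filtered probability space, and $u$ is progressively measurable with $E\int|u|^2dt<\infty$. The dimensions of $x,u,W$ are arbitrary and $S$ is scalar. We use the following notation.

- $V(\varepsilon)$: the infimum in Problem (I)
- $(x^*,u^*)$: the solution for $\varepsilon=0$
- $\xi=x-x^*$ and $v=u-u^*$: the deviations
- $y=-S(x)$ and $y^*=-S(x^*)$: the clearances
- $N(t)=\sqrt\varepsilon\int_0^t\sigma(x)\,dW$: the accumulated noise
- $\|\cdot\|_q$: the norm of $L^q[0,T]$
- $m=4p-2r+1$
- $c,C$: positive constants independent of $\varepsilon$

**Assumptions**

1. $f,G,\sigma,S$ are smooth, and $f_x,f_{xx},G,G_x,G_{xx},\sigma,\sigma_x$ are bounded.
2. $\Phi$ and $L$ are $C^2$ with bounded second derivatives. Moreover $L_{uu}\ge c\,\mathrm{Id}$, $\Phi\ge-C(1+|x|)$ and $L\ge c|u|^2-C(1+|x|)$.
3. Put $S_0=S$ and $S_{j+1}=(S_j)_xf$. For some $p\ge2$, the functions $S_0,\dots,S_{p-1}$ have bounded first and second derivatives, and $S_p$ is Lipschitz. Also $(S_j)_xG\equiv0$ for $j<p-1$, and $g=(S_{p-1})_xG$ satisfies $|g|\ge c$.
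4. For some $r\in\{1,\dots,p\}$, $(S_j)_x\sigma\equiv0$ for $j<r-1$.
5. $S(x_0)<0$. For $\varepsilon=0$ there is a unique optimal pair, and it satisfies (4)–(6) below.

**Notes**

1. Assumption 4 is vacuous for $r=1$. The informative choice is the largest $r\le p$ for which it holds.
2. Suppose $f,S$ are affine, $G$ is constant, and $\Phi,L$ are convex. Then, given Assumptions 1–3, Assumption 5 reduces to $S(x_0)<0$.
3. Nothing is assumed about the structure of the contact set $\{y^*=0\}$, and strict complementarity is not required.

## 3. Summary of previous results

### 3.1. The deterministic conditions

Let $H=L+\lambda^T(f+Gu)$. The conditions of [3], in normal form and with a measure as multiplier [5], are

$$\lambda(t)^T=\Phi_x+\int_t^TH_x\,ds+\int_{[t,T]}S_x\,d\mu,\qquad H_u=0, \tag{4}$$

$$\mu\ge0,\qquad\int y^*d\mu=0. \tag{5}$$

Derivatives without arguments are taken along $(x^*,u^*)$. We denote by $\eta$ the density of the absolutely continuous part of the finite measure $\mu$. Since $\lambda$ jumps only along $S_x$ and $S_xG=0$, the control $u^*$ is continuous.

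Let $\xi_v$ solve the linearized state equation with input $v$ and $\xi_v(0)=0$. Put

$$Q(v)=\Phi_{xx}[\xi_v(T)]^2+\int_0^TD^2_{(x,u)}H\,[(\xi_v,v)]^2dt+\int S_{xx}[\xi_v]^2d\mu .$$

The second order condition in Assumption 5 is

$$Q(v)>0\quad\text{whenever } 0\ne v\in L^2\text{ and }S_x\xi_v=0\ \ \mu\text{-a.e.} \tag{6}$$

### 3.2. Problems with noise

Lasry and Lions [12] studied almost sure constraints for fully actuated diffusions. Han and Tu [7] and Dutta, Nguyen and Tu [8] proved rates $O(\sqrt\varepsilon)$ in that setting, with one-sided improvements, for nonnegative running costs vanishing on the boundary.

Hsu [9] and Ikeda and Kusuoka [10] found the Airy correction to the short-time heat kernel outside a convex obstacle. In our terms it is a cost of order $\varepsilon^{2/3}$. Ferrari and Spohn [11] found the corresponding stationary fluctuation process. All these results have $p=r=1$.

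For fixed noise, representations of constrained problems are given in [13] and [14]. Stochastic barrier functions of higher order are studied in [15], and [16] shows that almost sure guarantees for barrier methods are delicate. None of the results of this subsection is used below.

## 4. The limiting problems

### 4.1. Scaling

Put $z_j=S_j(x^*)-S_j(x)$ for $j<p$, so that $z_0=y-y^*$. Itô's formula gives

$$dz_j=[z_{j+1}+\varepsilon\phi_j(x)]\,dt+\sqrt\varepsilon\,\sigma_j(x)\,dW,\qquad z_j(0)=0. \tag{7}$$

Here $\phi_j$ is bounded and smooth. The coefficient $\sigma_j=-(S_j)_x\sigma$ is bounded and Lipschitz, and vanishes for $j<r-1$. The input of this chain is

$$z_p=w=-\Delta-g(x)v,\qquad \Delta=S_p(x)-S_p(x^*)+[g(x)-g(x^*)]u^*, \tag{8}$$

and $|\Delta|\le C|\xi|$. Define the continuous functions

$$R=L_{uu},\qquad a=|\sigma_{r-1}(x^*)|^2,\qquad b=g(x^*)R^{-1}g(x^*)^T>0. \tag{9}$$

Write $\sigma_{r-1}(x^*)=\sqrt a\,n$, with $n(t)$ a measurable unit row vector. Then $B=\int n\,dW$ is a scalar Brownian motion.

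The following heuristic suggests the scales. In time $\theta$ the noise moves $z_0$ by about $h=\sqrt{\varepsilon a}\,\theta^{r-1/2}$, and correcting this costs about $h^2\theta^{1-2p}/b$. A clearance $h$ costs $\eta h\theta$ on an arc and $\nu h$ at an impulse. Balancing these costs gives

$$\theta(t)=\Big(\frac{\varepsilon a}{b^2\eta^2}\Big)^{1/m},\qquad h(t)=b\eta\,\theta^{2p} \tag{10}$$

on an arc. At an impulse $\nu_i$ located at $t_i$, with $a_i=a(t_i)$ and $b_i=b(t_i)$, it gives

$$\theta_i=\Big(\frac{\varepsilon a_i}{b_i^2\nu_i^2}\Big)^{1/(m-2)},\qquad h_i=b_i\nu_i\theta_i^{2p-1}. \tag{11}$$

In these units (7) formally becomes

$$dZ_j=Z_{j+1}\,ds+1_{\{j=r-1\}}\,dB,\qquad 0\le j<p. \tag{12}$$

In every such chain, $Z=(Z_0,\dots,Z_{p-1})$ is the state and $Z_p$ is the control.

### 4.2. Absorption of a disturbance

The feedback in the next lemma is a variant of the deterministic funnel controller of Berger, Lê and Reis [17].

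**Lemma 1.** Consider

$$dZ_j=(Z_{j+1}+d_j)\,ds+e_j\,dW,\qquad Z(0)=0,$$

where $d,e$ are progressively measurable, bounded by $M$, and zero for $s>1$. There is a feedback, independent of $d,e,M$, under which almost surely $|Z_0|\le1$, $Z=0$ for $s\ge2$, and

$$E\int_0^2Z_p^2\,ds\le C_M\Big(E\int_0^1(|d|+|e|^2)\,ds\Big)^{1/4}. \tag{13}$$

**Proof.** Let $\mathcal D=\sum_iZ_{i+1}\,\partial/\partial Z_i$, and define

$$X_0=Z_0,\qquad P_j=(1-X_j^2)^{-1},\qquad X_{j+1}=\mathcal DX_j+X_jP_j^2 .$$

By induction, $Z_j-X_j$ is a polynomial in the $X_i,P_i$ with $i<j$, and each of its monomials contains some $X_i$. Thus $X=(X_0,\dots,X_{p-1})\in(-1,1)^p$ is a triangular coordinate system. The first and second derivatives of $X_j$ with respect to $Z$ are polynomials in the same variables.

Choose $Z_p$ so that $X_p=0$. This feedback is smooth in the open cube. With $q=|d|+|e|^2$,

$$dX_j=(X_{j+1}-X_jP_j^2+d_j')\,ds+e_j'\,dW,\qquad |d'_j|+|e_j'|^2\le q\,\Pi_j,$$

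where $\Pi_j\ge1$ is a polynomial in $P_0,\dots,P_{j-1}$.

Since $X_j^2P_j=P_j-1$, the drift of $P_j^k$ is at most

$$-2kP_j^{k+3}+C_{k,M}P_j^{k+2}\Pi_j\le C'_{k,M}\Pi_j^{k+3}.$$

Stop at the exit from a smaller cube and use induction on $j$. Every moment of every stopped $P_j$ is bounded on $[0,2]$, independently of the smaller cube. Hence $X$ stays in the open cube, and the same bounds hold without stopping.

The drift of $|X|^2$ is at most $2|X|^2+Cq\sum\Pi_j$. The inequalities of Gronwall and Schwarz give $E|X(s)|^2\le C_M(E\int q)^{1/2}$. For $j\le p$, $Z_j^2$ is at most $|X|$ times a polynomial in the $P_i$. Therefore $EZ_j(s)^2\le C_M(E\int q)^{1/4}$.

On $[1,2]$ there is no disturbance and $Z_0$ is smooth. There we multiply $Z_0$ by a fixed cutoff, equal to one near $1$ and zero near $2$, and take its derivatives as the new state and control. The bounds persist. ∎

### 4.3. The problem on a boundary arc

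**Problem (II).** Minimize

$$E\int_0^1\big(\tfrac12Z_p^2+Z_0\big)\,ds \tag{14}$$

over continuous solutions $(Z,B)$ of (12) on the whole line, with $B$ a two-sided Brownian motion, subject to these conditions:

- $Z_0\ge0$.
- *Stationarity:* the law of $(Z(s+\cdot),B(s+\cdot)-B(s))$ does not depend on $s$.
- *Nonanticipation:* for each $s$, the increments of $B$ after $s$ are independent of the joint history, up to $s$, of $Z$ and the increments of $B$.

Let $\kappa=\kappa_{p,r}$ be the infimum.

**Theorem 1.** We have $0<\kappa<\infty$. Problem (II) has a minimizer, unique in law. For this minimizer $E|Z(0)|<\infty$, and $Z(s)$ is a function of the increments of $B$ before $s$.

**Proof.** Apply Lemma 1 to the increments of $B$ on each interval $[k,k+1]$. Add the solutions, add $2$ to $Z_0$, and shift time by an independent uniform variable on $[0,1]$. This gives a competitor of finite cost.

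For any competitor, $Z_0$ is the polynomial $\sum_{j<p}Z_j(0)s^j/j!$ plus iterated integrals of $Z_p$ and $B$. By equivalence of norms on polynomials, $E|Z(0)|$ is bounded in terms of the cost. A minimizing sequence is therefore tight for locally uniform convergence. All the conditions pass to the limit and (14) is lower semicontinuous, so a minimizer exists. If $\kappa=0$, then $Z_0\equiv0$ and hence $Z_{r-1}\equiv0$. This is impossible, since $Z_{r-1}$ has positive quadratic variation.

For uniqueness we use the coupling of Yamada and Watanabe [18]. Realize two minimizers $Z,Z'$ with the same $B$, conditionally independent given $B$. The coupling is stationary. It is nonanticipating, because the conditional law of each history, and hence their product, depends only on past increments of $B$.

The midpoint is a competitor with cost $\kappa-\frac18E\int_0^1(Z_p-Z_p')^2ds$. Thus $Z_p=Z_p'$. It follows that $Z_0-Z_0'$ is a stationary random polynomial, and so is constant in time. Now $\min(Z_0,Z_0')$, together with the common higher components, is another competitor. Minimality forces $Z=Z'$.

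Conditionally independent copies can coincide only if $Z$ is a function of $B$. Nonanticipation makes this function causal. ∎

### 4.4. The problem at a touch point

Put $\pi_j(s)=|s|^{j-1}/(j-1)!$ and $I(s)=\int_0^{|s|}\pi_p^2$. For $0<s_0<s_1$, define on $[-s_1,0]$

$$X(s)=\int_{-s_1}^{\min(s,-s_0)}\frac{\pi_r}{I}\,dB,\qquad U^\sharp=-\pi_pX. \tag{15}$$

Fubini's theorem and the Itô isometry give

$$\int_{-s_1}^0\pi_pU^\sharp ds=-\int_{-s_1}^{-s_0}\pi_r\,dB, \tag{16}$$

$$E\int_{-s_1}^0(U^\sharp)^2ds=\int_{s_0}^{s_1}\frac{\pi_r^2}{I}\,ds=(2p-1)\frac{(p-1)!^2}{(r-1)!^2}\int_{s_0}^{s_1}s^{2r-2p-1}ds, \tag{17}$$

$$EU^\sharp(s)^2\le C\max(|s|,s_0)^{2r-2p-1}. \tag{18}$$

By (16), the Gaussian control $U^\sharp$ cancels the effect on $Z_0(0)$ of the noise in $[-s_1,-s_0]$.

**Problem (III).** Let $r<p$ and $\ell>0$. Minimize $E[Y+\frac12\int_{-\ell}^0U^2ds]$ over constants $Y_0$ and controls $U$ adapted to the increments of $B$ after $-\ell$, subject to

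$$Y=Y_0+\int_{-\ell}^0\pi_pU\,ds+\int_{-\ell}^0\pi_r\,dB\ge0. \tag{19}$$

Let $\hat\kappa(\ell)$ be the infimum. Allowing additional nonanticipating randomness in $Y_0$ and $U$ does not lower it. Indeed, conditional expectation given the increments of $B$ on $[-\ell,0]$ preserves (19) and does not increase the cost.

**Theorem 2.** For $r<p$, $\hat\kappa(\ell)$ increases to a limit $\hat\kappa=\hat\kappa_{p,r}\in(0,\infty)$ as $\ell\to\infty$.

**Proof.** Restriction to a shorter interval and the preceding remark give monotonicity. Lemma 1, rescaled, gives $\hat\kappa(\ell)<\infty$. Adding the control (15), with $s_0=\ell$ and $s_1=\ell'>\ell$, gives $\hat\kappa(\ell')\le\hat\kappa(\ell)+C\ell^{2r-2p}$. There is no cross term, since $U^\sharp$ is centered and independent of $U$.

Finally, $\hat\kappa(\ell)=0$ would make the nondegenerate Gaussian variable in (19) an $L^1$ limit of constants. ∎

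## 5. Derivation of the asymptotic cost

### 5.1. Expansion of the cost

We first work with a single path. Let $u\in L^2$, let $N$ be any continuous function with $N(0)=0$, and let $x=x_0+\int(f+Gu)\,dt+N$ satisfy $S(x)\le0$. Put

$$\rho=\|v\|_2+\|N\|_\infty,\qquad \Lambda=J-V(0)-\int_0^T\lambda^TdN .$$

The last integral is defined by parts, and is a bounded linear functional of $N$. Hence $E\Lambda=EJ-V(0)$ in Problem (I). Gronwall's inequality gives

$$\|\xi\|_\infty\le C\rho,\qquad\|\xi-\xi_v\|_\infty\le C(\rho^2+\|N\|_\infty).$$

Let $\mathcal E(v)=L(x^*,u^*+v)-L(x^*,u^*)-L_uv$, so that $c|v|^2\le\mathcal E(v)\le C|v|^2$. Integration by parts, using (4) and (5), yields

$$\Lambda=\int y\,d\mu+\int_0^T\mathcal E(v)\,dt+\mathcal R, \tag{20}$$

where

$$\mathcal R=\big[\Phi(x)-\Phi(x^*)-\Phi_x\xi\big]_{t=T}+\int_0^T\big[H(x,u)-H(x^*,u)-H_x\xi\big]dt+\int\big[S(x)-S(x^*)-S_x\xi\big]d\mu .$$

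Put $Q_0(v)=Q(v)-\int v^TRv\,dt$. This form is weakly sequentially continuous on $L^2$ and bounded for the $L^1$ norm. By Taylor's formula,

$$|\mathcal R|\le C\|\xi\|_\infty(\|\xi\|_\infty+\|v\|_2), \tag{21}$$

$$\mathcal R=\tfrac12Q_0(v)+O(\rho\|N\|_\infty)+o(\rho^2)\qquad(\rho\to0). \tag{22}$$

In (22) we have used that the variation of $H_{xu}$ is bounded and tends to zero in measure.

**Lemma 2.** Every such path satisfies

$$\Lambda\ge c\Big(\rho^2+\int y\,d\mu\Big)-C\|N\|_\infty^2. \tag{23}$$

For each $\gamma\in(0,1)$ there are $\rho_\gamma,C_\gamma>0$ and a measurable decomposition $w=w_1+w_2+w_3$ of the input (8) such that

$$\|w_2\|_{C^1}\le C_\gamma\rho,\qquad\|w_3\|_1\le C_\gamma\min(\rho,\rho^2), \tag{24}$$

$$\Lambda\ge(1-\gamma)1_{\{\rho\le\rho_\gamma\}}\int y\,d\mu+\int_0^T\frac{w_1^2}{2b}\,dt-C\gamma\rho^2-C_\gamma\|N\|^2_\infty. \tag{25}$$

The constant $C$ is independent of $\gamma$.

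**Proof.** For some $k$, the form $Q_k(v)=Q(v)+k\int(S_x\xi_v)^2d\mu$ is coercive. Otherwise take unit vectors $v_k$ with $Q_k(v_k)\le1/k$. Any weak limit $v$ has $S_x\xi_v=0$ $\mu$-a.e. and $Q(v)\le0$, so it vanishes by (6). Then $Q_0(v_k)\to0$, which contradicts $R\ge c\,\mathrm{Id}$. Fix such a $k\ge1$.

On the support of $\mu$ we have $0\le y=-S_x\xi+O(\rho^2)$. Hence, for small $\rho$,

$$\int(S_x\xi_v)^2d\mu\le C\rho\int y\,d\mu+C(\rho^4+\|N\|_\infty^2).$$

Choose $\iota>0$ such that $|\mathcal E(v)-\frac12v^TRv|\le\gamma|v|^2$ for $|v|\le\iota$. Put $\bar v=v1_{\{|v|\le\iota\}}$, so that $\|v-\bar v\|_1\le\rho^2/\iota$. For $\rho\le\rho_\gamma$, (20) and (22) now give

$$\Lambda\ge(1-\gamma)\int y\,d\mu+\tfrac12Q_k(\bar v)+c\|v-\bar v\|_2^2-C\gamma\rho^2-C_\gamma\|N\|_\infty^2. \tag{26}$$

With one small value of $\gamma$, this proves (23) for $\rho$ below some $\rho_0$.

For $\rho\ge\rho_0$ it suffices to show that $\Lambda+C\|N\|_\infty^2\ge c\rho^2$, since $\int y\,d\mu\le\Lambda+C\rho^2$. If this fails, there are paths with $\rho_j\ge\rho_0$ and $\Lambda_j+j\|N_j\|_\infty^2<\rho_j^2/j$. Assumption 2 gives $\Lambda\ge c\|v\|_2^2-C(1+\|N\|_\infty^2)$. Therefore $v_j$ is bounded, $N_j\to0$, and $\limsup J_j\le V(0)$.

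Every weak limit of $u_j$ is feasible for the noise-free problem. It is optimal by convexity in $u$, and so equals $u^*$. Thus $\xi_j\to0$ uniformly. Then (20) and (21) force $v_j\to0$ in $L^2$, a contradiction. This proves (23).

If $\rho>\rho_\gamma$, take $w_1=w_2=0$ and $w_3=w$. Then (24) holds because $\|w\|_2\le C\rho$, and (25) follows from (23).

Let $\rho\le\rho_\gamma$. For the inner product $\int v^TRv'\,dt$, the positive operator representing $Q_k$ is the identity plus a compact operator. Its square root is therefore $\mathrm{Id}+\mathcal C$ with $\mathcal C$ compact. Put

$$\tilde w=-g(x^*)(\bar v+\mathcal C\bar v),\qquad w_3=-g(x)(v-\bar v).$$

The Schwarz inequality at each time gives $Q_k(\bar v)\ge\int\tilde w^2/b\,dt$.

Linearizing, $\Delta=D(t)\xi+o(\rho)$ with $D$ continuous. Hence, in $L^2$,

$$w-w_3-\tilde w=\mathcal T\bar v+O(\|N\|_\infty)+o(\rho),\qquad\mathcal Tv=g(x^*)\mathcal Cv-D\xi_v .$$

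The operator $\mathcal T$ is compact. Let $\Pi$ project onto polynomials of a degree so high that $\|\mathcal T-\Pi\mathcal T\|\le\gamma$. Take $w_2=\Pi\mathcal T\bar v$ and $w_1=w-w_2-w_3$. Then (24) holds. After decreasing $\rho_\gamma$ we have $\|w_1-\tilde w\|_2\le2\gamma\rho+C\|N\|_\infty$, and (26) gives (25). ∎

Suppose now that $\varepsilon=o(\delta)$, $\delta\to0$, and a family of admissible controls has $EJ\le V(0)+C\delta$. Since $E\|N\|_\infty^2\le C\varepsilon$, Lemma 2 yields

$$E\rho^2+E\int y\,d\mu+E\|w_1\|_2^2=O(\delta), \tag{27}$$

$$EJ-V(0)\ge E\Big[(1-\gamma)1_{\{\rho\le\rho_\gamma\}}\int y\,d\mu+\int_0^T\frac{w_1^2}{2b}\,dt\Big]-C\gamma\delta-o(\delta). \tag{28}$$

The indicator tends to one in probability. The $w_i$ need not be adapted, although their sum is.

### 5.2. Construction of admissible controls

We treat two regimes together. Each has a time scale $\tau$, a cost scale $\delta$ and a mesh function $\Theta$.

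**(A)** $\tau=\varepsilon^{1/m}$, $\delta=\tau^{2p}$, and $\Theta(t)=\tau$.

**(B)** The measure $\mu$ is carried by finitely many points $t_i$, and $\tau=\varepsilon^{1/(m-2)}$. We take $\delta=\tau^{2p-1}$ if $r<p$ and $\delta=\varepsilon\log(1/\varepsilon)$ if $r=p$. The mesh function is $\Theta(t)=c[\tau^2+\prod_i(t-t_i)^2]^{1/2}$, with $c$ small.

In both regimes $\varepsilon=o(\delta)$. For small $\varepsilon$ we have $c\tau\le\Theta\le T/2$, $|\Theta'|\le\frac14$, $|\Theta^{(j)}|\le C\Theta^{1-j}$, and

$$\sqrt\varepsilon\int\Theta^{r-1/2}d\mu+\varepsilon\int_0^T\Theta^{2r-2p-1}dt\le C\delta. \tag{29}$$

**Lemma 3.** Let $\{\psi_i\}$ be a fixed finite smooth partition of unity on $[0,T]$. For each $i$ and $\varepsilon$, let $z^i$ be a solution of

$$dz^i_j=z^i_{j+1}\,dt+1_{\{j=r-1\}}\sqrt\varepsilon\,dB,\qquad 0\le j<p,$$

adapted to $B$, with a nonrandom initial value. In regime (A) or (B), suppose that:

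(a) $E\|z_p^i\|_2^2+E\int\psi_i|z_0^i|\,d\mu=O(\delta)$, and $E\|(|z^i_p|-\iota)^+\|_2^2=o(\delta)$ for every $\iota>0$;

(b) $|z_j^i(0)|^2+E\|z^i_j\|_2^2=o(\delta)$ for $j<p$;

(c) $E\sup_t\psi_i\,(y^*+kz_0^i)^-=o(\delta)$ for every $k>0$.

Then Problem (I) is feasible for small $\varepsilon$, and

$$V(\varepsilon)-V(0)\le\sum_iE\Big[\int_0^T\psi_i\frac{a}{2b}(z_p^i)^2dt+\int\psi_i\sqrt a\,z_0^i\,d\mu\Big]+o(\delta). \tag{30}$$

**Proof.** Fix $\gamma\in(0,1)$. Let $\alpha\ge0$ be a smooth function with $\|\alpha-\sqrt a\|_\infty\le\gamma$, to be specified in Step 4. Constants $C$ without subscripts are independent of $\gamma$ and $\alpha$.

*Step 1. The plan.* For $0\le j\le p$ put

$$\zeta_j=\sum_i\sum_{k\le j}\binom jk(\alpha\psi_i)^{(j-k)}z^i_k .$$

Then $d\zeta_j=\zeta_{j+1}dt+\sqrt\varepsilon\,\alpha_j\,dB$ for $j<p$. Here $\alpha_j=\binom j{r-1}\alpha^{(j-r+1)}$ for $j\ge r-1$, and $\alpha_j=0$ otherwise. By (c), the violation $F=\sup_t(\frac12y^*+\zeta_0)^-$ has $EF=o(\delta)$.

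*Step 2. Stopping.* Let $\mathcal F_t$ be the filtration of $B$. Let $T_\gamma$ be the first time at which the continuous martingale $E[F|\mathcal F_t]$ reaches $\gamma\delta$, or $T$ if there is no such time. Then $P(T_\gamma<T)\le EF/(\gamma\delta)\to0$.

Put $\bar\zeta_j(t)=E[\zeta_j(t)|\mathcal F_{T_\gamma}]$. This equals $E[\zeta_j(t)|\mathcal F_{t\wedge T_\gamma}]$, so it is adapted. By linearity,

$$d\bar\zeta_j=\bar\zeta_{j+1}\,dt+\sqrt\varepsilon\,1_{\{t\le T_\gamma\}}\alpha_j\,dB .$$

For small $\varepsilon$, almost surely and for all $t$,

$$\tfrac12y^*+\bar\zeta_0\ge-E[F|\mathcal F_{T_\gamma}]\ge-\gamma\delta. \tag{31}$$

*Step 3. Absorption.* The part of the disturbance in (7) not carried by $\bar\zeta$ is

$$\varepsilon\phi_j(x)\,dt+\sqrt\varepsilon\,\big[\sigma_j(x)-1_{\{t\le T_\gamma\}}\alpha_jn\big]\,dW. \tag{32}$$

Cover $[0,T]$ by consecutive blocks, the length $\Theta_k$ of each being the value of $\Theta$ at its left end. Apply Lemma 1 to the restriction of (32) to block $k$, with time unit $\Theta_k$ and height unit $\gamma\sqrt\varepsilon\,\Theta_k^{r-1/2}$. Call the solution $z^{[k]}$.

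A bounded number of these solutions are active at each time $t$, and their $\Theta_k$ are comparable with $\Theta(t)$. Hence

$$\gamma\delta+\sum_k|z_0^{[k]}|\le\beta,\qquad\beta=\gamma\big(\delta+C\sqrt\varepsilon\,\Theta^{r-1/2}\big).$$

Let $\chi$ be a fixed smooth cutoff, equal to one near $0$ and supported where $y^*>0$. Let $\mathcal P$ be the polynomial of degree less than $p$ with $\mathcal P^{(j)}(0)=\zeta_j(0)$. Put $\beta_1=(1-\chi)\beta-\chi\mathcal P$, and use the control $u=u^*+v$ defined by

$$w=\bar\zeta_p+\sum_kz_p^{[k]}+\beta_1^{(p)},\qquad v=-K(t,x)(w+\Delta),\qquad K=\frac{R^{-1}g(x)^T}{g(x)R^{-1}g(x)^T}. \tag{33}$$

The gain $K$ is bounded and Lipschitz in $x$, and (8) holds.

The joint equations for $x$ and the block feedbacks are locally Lipschitz, so they have a solution up to an explosion time. Apply Lemma 1 with (32) set to zero after that time. It shows that the blocks do not explode. Since $v$ then grows at most linearly in $x$, neither does $x$.

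By linearity of (7), $z_0=\bar\zeta_0+\sum z_0^{[k]}+\beta_1$. With (31) this gives

$$y\ge\tfrac12y^*-\chi(\beta+|\mathcal P|)\ge0$$

for small $\varepsilon$. Thus (3) holds. Also, by (29),

$$E\int y\,d\mu\le E\int\zeta_0\,d\mu+C\gamma\delta. \tag{34}$$

*Step 4. The absorbing controls are small.* In the units of block $k$, the drift in (32) is at most $C\gamma^{-1}\sqrt\varepsilon\,\Theta_k^{3/2-r}$, which tends to zero uniformly. The diffusion coefficients vanish for $j<r-1$, and otherwise equal

$$\gamma^{-1}\Theta_k^{j-r+1}\big[\sigma_j(x)-1_{\{t\le T_\gamma\}}\alpha_jn\big].$$

They are bounded. Moreover, $E\|z_p^{[k]}\|_2^2$ is at most $\gamma^2\varepsilon\Theta_k^{2r-2p}$ times the right side of (13). Summation and (29) give $E\|w\|_2^2\le C_{\gamma,\alpha}\delta$. Since $\|\xi\|_\infty\le C(\|w\|_2+\|N\|_\infty)$, the control is admissible and $E\|\xi\|_\infty^2\to0$.

Consider the blocks with $\Theta_k\le\Theta_*$, where $\Theta_*$ is small depending on $\alpha$. On these, the bound $M$ of Lemma 1 depends only on $\gamma$. The expectation on the right of (13) is at most

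$$C\gamma^{-2}\big(\|\alpha-\sqrt a\|_\infty^2+C_\alpha\Theta_*^2\big)+o(1).$$

Fix $\alpha$, and then $\Theta_*$, so that the right side of (13) is at most one on these blocks for small $\varepsilon$. The other blocks are bounded in number and contribute $O(\varepsilon)$.

Use (b) for the lower order terms of $\zeta_p$ and for $\mathcal P$, and (29) for $\beta$. We obtain

$$w=\omega+\hat w,\qquad\omega=E\Big[\sum_i\alpha\psi_iz_p^i\,\Big|\,\mathcal F_{T_\gamma}\Big],\qquad E\|\hat w\|_2^2\le C\gamma^2\delta+o(\delta). \tag{35}$$

*Step 5. The cost.* By (a) and Jensen's inequality, $E\|\omega\|_2^2\le C\delta$ and $E\|(|\omega|-\iota)^+\|_2^2=o(\delta)$ for every $\iota>0$.

For bounded nonrandom $\Psi$, the map $\varphi\mapsto\int_0^\cdot\Psi\varphi$ is compact from $L^2$ to $C[0,T]$. Since integration is injective, Ehrling's inequality gives, for every $\iota>0$,

$$\Big\|\int_0^\cdot\Psi\varphi\Big\|_\infty\le\iota\|\varphi\|_2+C_{\iota,\Psi}\Big\|\int_0^\cdot\varphi\Big\|_2 .$$

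The primitive of $z_p^i$ is $z^i_{p-1}-z^i_{p-1}(0)-1_{\{r=p\}}\sqrt\varepsilon B$, whose mean square norm is $o(\delta)$ by (b). Put $v^\circ=-K(t,x^*)\omega$. It follows, with Jensen's inequality, that $E\|\int_0^\cdot G(x^*)v^\circ\|_\infty^2=o(\delta)$.

Gronwall's inequality and (33) give

$$\|\xi\|_\infty+\|v-v^\circ\|_2\le C\Big(\|N\|_\infty+\|\hat w\|_2+\Big\|\int_0^\cdot G(x^*)v^\circ\Big\|_\infty+\min(1,\|\xi\|_\infty)\|\omega\|_2\Big).$$

The last term is at most $\iota\sqrt T\|\xi\|_\infty+\|(|\omega|-\iota)^+\|_2$. With $\iota$ small we conclude that

$$E\|\xi\|_\infty^2+E\|v-v^\circ\|_2^2\le C\gamma^2\delta+o(\delta).$$

By (21), $E|\mathcal R|\le C\gamma\delta+o(\delta)$. The gradient of $\mathcal E$ is Lipschitz, and for a suitable $\iota$ depending on $\gamma$,

$$\mathcal E(v^\circ)\le\frac{\omega^2}{2b}+\gamma\omega^2+C\big[(|\omega|-\iota)^+\big]^2 .$$

Thus $E\int\mathcal E(v)\,dt\le E\int\omega^2/(2b)\,dt+C\gamma\delta+o(\delta)$. By convexity, $E\omega^2\le\sum_i\psi_i\alpha^2E(z_p^i)^2$.

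Insert these bounds and (34) in (20). Replacing $\alpha$ by $\sqrt a$ changes the result by at most $C\gamma\delta$, by (a). Since $\gamma$ is arbitrary, (30) follows. ∎

### 5.3. Boundary arcs

**Theorem 3.** Under Assumptions 1–5, with $m=4p-2r+1$,

$$\boxed{\;\lim_{\varepsilon\to0}\frac{V(\varepsilon)-V(0)}{\varepsilon^{2p/m}}=\kappa_{p,r}\int_0^Ta^{2p/m}\;b^{-(2r-1)/m}\;\eta^{(4p-4r+2)/m}\,dt.\;} \tag{36}$$

Suppose also that $\Gamma=\{a\eta>0\}$ has positive measure. Take any admissible controls with $EJ=V(\varepsilon)+o(\varepsilon^{2p/m})$, and let $t$ be an independent uniform point of $\Gamma$. Then, with the scales (10), the process

$$s\longmapsto\frac{(y-y^*)(t+\theta(t)s)}{h(t)} \tag{37}$$

converges in law, locally uniformly, to the component $Z_0$ of the minimizer of Problem (II). The limit is independent of $t$.

Inside a boundary arc $y^*=0$, so there (37) is the rescaled clearance itself.

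**Proof.** We use regime (A). Let $\bar\theta=\theta/\tau$ and $\bar h=h/\delta$, which do not depend on $\varepsilon$. The right side of (36) equals $\kappa\int_\Gamma\eta\bar h\,dt$.

*Upper bound.* Let $Z$ be the minimizer of Problem (II), with a stationary version of $Z_p$. Put $A_0=EZ_0$ and $A_1=\frac12EZ_p^2$, so that $\kappa=A_0+A_1$.

Choose constants $\vartheta_i>0$. Extend $B$ independently to the whole line, and let $Z^i$ be the minimizer driven by $(\vartheta_i\tau)^{-1/2}B(\vartheta_i\tau\,\cdot)$. Put

$$z_j^i(t)=\sqrt\varepsilon\,(\vartheta_i\tau)^{r-1/2-j}\,E\big[Z^i_j(t/\vartheta_i\tau)\,\big|\,B(t'),\ t'\ge0\big].$$

By Theorem 1 this is an adapted solution with a nonrandom initial value. It satisfies

$$z^i_0\ge0,\qquad Ez_0^i=\delta A_0\vartheta_i^{r-1/2},\qquad\tfrac12E(z_p^i)^2\le\delta A_1\vartheta_i^{2r-2p-1}.$$

The variables $(z_p^i)^2/\delta$ are uniformly integrable, so (a) and (c) hold.

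For $j<p$ we have $E|z_j^i(t)|\le C\tau^{2p-j}=o(\sqrt\delta)$. Also $|z_j^i|\le C(|z^i(0)|+\sqrt\varepsilon\|B\|_\infty+\|z_p^i\|_2)$, so $(z_j^i)^2/\delta$ is uniformly integrable. This proves (b).

Now apply Lemma 3. Smooth partitions of unity approximate any finite Borel partition in $L^1(dt+\mu)$. Therefore, for every Borel function $\vartheta$ bounded above and away from zero,

$$\limsup\frac{V(\varepsilon)-V(0)}\delta\le A_1\int_0^T\frac ab\,\vartheta^{2r-2p-1}dt+A_0\int\sqrt a\,\vartheta^{r-1/2}d\mu .$$

Take $\vartheta=1/k$ on a Lebesgue null set carrying the singular part of $\mu$. Elsewhere take $\vartheta=k$ off $\Gamma$, and $\bar\theta$ truncated to $[1/k,k]$ on $\Gamma$. As $k\to\infty$, dominated convergence gives the limit $(A_0+A_1)\int_\Gamma\eta\bar h\,dt$.

*Lower bound.* We average over the time of observation, as in the occupation measure arguments of [19] and [20]. Take any family with $EJ\le V(0)+C\delta$, and an independent uniform point $t$ of $\Gamma$. Extend the states $z_j$ by constants, $w$ and $\eta$ by zero, and $B$ as above. Put

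$$U^\varepsilon_j(s)=\tau^{j-2p}z_j(t+\tau s),\qquad B^\varepsilon(s)=\tau^{-1/2}[B(t+\tau s)-B(t)].$$

By (7) and (27), for $j<p$,

$$U^\varepsilon_j(s)=U_j^\varepsilon(0)+\int_0^sU^\varepsilon_{j+1}+1_{\{j=r-1\}}\sqrt{a(t)}\,B^\varepsilon(s)+o(1) \tag{38}$$

in probability, locally uniformly in $s$.

Split $U_p^\varepsilon$ according to Lemma 2. On each bounded interval, (24), (27) and averaging in $t$ give the following:

- the part coming from $w_1$ is bounded in mean square;
- the part coming from $w_2$ is bounded in mean square, and its oscillation tends to zero;
- the part coming from $w_3$ tends to zero in $L^1$.

In particular, the primitives of $U_p^\varepsilon$ are tight.

Since $\eta z_0=\eta y$ a.e., (27) bounds $E\int_0^1\eta(t+\tau s)|U_0^\varepsilon(s)|\,ds$. Moreover $\eta(t+\tau\,\cdot)\to\eta(t)>0$ in $L^1[0,1]$, in probability. By (38), $U_0^\varepsilon$ is the polynomial with derivatives $U_j^\varepsilon(0)$ plus a tight remainder. Equivalence of norms on polynomials shows that $U^\varepsilon(0)$ is tight.

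Along a subsequence, then, $(t,\eta(t),U^\varepsilon,B^\varepsilon)$ converges in law to some $(t,\eta(t),U,B^0)$. Conditionally on $t$, the limit is nonanticipating and satisfies (38) without the error. It is also stationary. Indeed, a shift of $s$ amounts to a shift of $t$ by $O(\tau)$, and $\varphi1_\Gamma$ is continuous under translation in $L^1$ for each continuous test function $\varphi$. Since $U_0^\varepsilon(0)\ge0$, stationarity gives $U_0\ge0$.

Hence, for almost every $t$, the process $\bar\theta^jU_j(\bar\theta s)/\bar h$ is a competitor in Problem (II). Let $\kappa_t\ge\kappa$ be its cost.

It remains to pass to the limit in (28). Fatou's lemma gives

$$\liminf\delta^{-1}E\Big[1_{\{\rho\le\rho_\gamma\}}\int y\,d\mu\Big]\ge|\Gamma|\,E[\eta(t)U_0(0)].$$

For the other term use the functional $\operatorname{Var}_\ell\varphi=\ell^{-1}\int_0^\ell\varphi^2-(\ell^{-1}\int_0^\ell\varphi)^2$. It ignores additive constants, and it is lower semicontinuous under uniform convergence of primitives. The three properties listed above imply

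$$\liminf\delta^{-1}E\int_0^T\frac{w_1^2}{2b}\,dt\ge|\Gamma|\,E\frac{\operatorname{Var}_\ell U_p}{2b(t)} .$$

They also imply $E\int_0^1U_p^2<\infty$. By the mean ergodic theorem, $\ell^{-1}\int_0^\ell U_p$ converges in mean square. Its limit is zero, by (38) and the stationarity of $U_{p-1}$. Letting $\ell\to\infty$ and then $\gamma\to0$, we get

$$\liminf\frac{EJ-V(0)}\delta\ge|\Gamma|\,E\int_0^1\Big(\frac{U_p^2}{2b(t)}+\eta(t)U_0\Big)ds=\int_\Gamma\kappa_t\,\eta\bar h\,dt. \tag{39}$$

This proves (36) if $|\Gamma|>0$. If $|\Gamma|=0$, the lower bound follows from (23).

For an asymptotically optimal family, (36) and (39) force $\kappa_t=\kappa$ a.e. Theorem 1 then identifies the conditional law of every subsequential limit. This proves the assertion about (37). ∎

### 5.4. Touch points

**Theorem 4.** In addition to Assumptions 1–5, suppose that $\mu$ consists of finitely many impulses $\nu_i>0$ at times $t_i$, and that $y^*(t)\ge c\min_i(t-t_i)^2$ on $[0,T]$.

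If $r<p$, then, with $m'=4p-2r-1$,

$$\boxed{\;\lim_{\varepsilon\to0}\frac{V(\varepsilon)-V(0)}{\varepsilon^{(2p-1)/m'}}=\hat\kappa_{p,r}\sum_ia_i^{(2p-1)/m'}\;b_i^{-(2r-1)/m'}\;\nu_i^{4(p-r)/m'}.\;} \tag{40}$$

If $r=p$, then

$$\boxed{\;\lim_{\varepsilon\to0}\frac{V(\varepsilon)-V(0)}{\varepsilon\log(1/\varepsilon)}=\sum_i\frac{a_i}{2b_i}.\;} \tag{41}$$

**Proof.** We use regime (B), and place the origin of $s$ at $t_i$. In the notation (11), formula (40) asserts that $V(\varepsilon)-V(0)=\hat\kappa\sum\nu_ih_i+o(\delta)$.

*Upper bounds.* Choose a partition of unity with $\psi_i=1$ near $t_i$. Each control $z_p^i$ will vanish after $t_i$.

If $r=p$, take $z^i(0)=0$ and $z_p^i=\sqrt\varepsilon\,U^\sharp$, with $s_0=\tau$ and $s_1=t_i$. By (16) and (17),

$$E|z_0^i(t_i)|=O(\varepsilon),\qquad E\|z_p^i\|_2^2=\varepsilon\log(1/\varepsilon)+O(\varepsilon). \tag{42}$$

If $r<p$, fix a competitor $(Y_0,U)$ of finite cost in Problem (III). Drive it by the increments of $B$ on $[t_i-\ell\theta_i,t_i]$, rescaled. If $a_i=0$, use $\theta_i=\tau$ here. Take

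$$z^i(0)=\big(\sqrt\varepsilon\,\theta_i^{r-1/2}Y_0,0,\dots,0\big),\qquad z_p^i=\sqrt\varepsilon\,U^\sharp+\sqrt\varepsilon\,\theta_i^{r-1/2-p}\,U\Big(\frac{t-t_i}{\theta_i}\Big),$$

with $s_0=\ell\theta_i$, $s_1=t_i$, and $U$ extended by zero. Then $z_0^i(t_i)=\sqrt\varepsilon\,\theta_i^{r-1/2}Y\ge0$.

We check the hypotheses of Lemma 3 in both cases. The first part of (a) follows from (17) and the values of $z_0^i(t_i)$. By (18), the Gaussian part of $z_p^i$ has variance $O(\tau^{2p-2})$, which tends to zero. The other part is a rescaled fixed square integrable process with amplitude factor $O(\tau^{p-1})$. These facts give the second part of (a).

Outside any fixed neighborhood of $t_i$, the expected energy of $z_p^i$ is $O(\varepsilon)$. Hence $E\|z_p^i\|_1^2=o(\delta)$, and $E\|z_j^i\|_\infty^2=o(\delta)$ for $j<p$. This gives (b).

On the support of $\psi_i$ we have $y^*\ge c(t-t_i)^2$. There, for $r\ge2$,

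$$(y^*+kz_0^i)^-\le k\,z_0^i(t_i)^-+C_k\|z_1^i\|_\infty^2,$$

which gives (c). For $r=1$ there is the additional term

$$\sup_t\big[k\sqrt\varepsilon\,|B(t)-B(t_i)|-\tfrac c2(t-t_i)^2\big].$$

By Brownian scaling its mean is $O(\varepsilon^{2/3})$. This is $o(\delta)$, because $(2p-1)/(4p-3)<2/3$ for $p\ge2$.

Thus (30) applies, and the energy of $z_p^i$ concentrates at $t_i$. For $r=p$, (42) gives the upper bound in (41). For $r<p$, the $i$-th term of (30) is $o(\delta)$ if $a_i=0$. Otherwise it is at most

$$\nu_ih_i\Big(E\Big[Y+\tfrac12\int_{-\ell}^0U^2ds\Big]+C\ell^{2r-2p}\Big)+o(\delta).$$

Optimize over $(Y_0,U)$ and let $\ell\to\infty$.

*Lower bound for $r<p$.* Take controls with $EJ=V(\varepsilon)+o(\delta)$, so that (27) and (28) hold. Fix $i$ with $a_i>0$. Rescale the window $[t_i-\ell\theta_i,t_i]$ by (11), and put

$$Y^\varepsilon=y(t_i)/h_i,\qquad U^\varepsilon(s)=\theta_i^pw(t_i+\theta_is)/h_i .$$

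By (7), these satisfy (19) up to an error tending to zero in probability, with a term $Y_0^\varepsilon$ known at the start of the window.

The part of $U^\varepsilon$ coming from $w_1$ is bounded in mean square. By (24) and (27), the other two parts have expected $L^1$ norms $O(\tau^{1/2})$ and $O(\tau^{p-1})$. Also $EY^\varepsilon$ is bounded. Therefore $Y^\varepsilon$, $Y_0^\varepsilon$, the primitive of $U^\varepsilon$ and the rescaled Brownian motion are jointly tight.

Every limit is a nonanticipating solution of (19), so it costs at least $\hat\kappa(\ell)$. By lower semicontinuity,

$$E\Big[1_{\{\rho\le\rho_\gamma\}}\nu_iy(t_i)+\int_{t_i-\ell\theta_i}^{t_i}\frac{w_1^2}{2b}\,dt\Big]\ge\nu_ih_i\,\hat\kappa(\ell)-o(\delta).$$

The windows are disjoint. Sum over $i$, use (28), and let $\gamma\to0$ and $\ell\to\infty$. This proves (40).

*Lower bound for $r=p$.* Again take $EJ=V(\varepsilon)+o(\delta)$. Fix $\gamma<1/(2p)$, and use (15) with $s_0=\varepsilon^{(1-\gamma)/(2p-1)}$ and $s_1=\varepsilon^\gamma$. Then

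$$\mathcal L:=E\int(U^\sharp)^2ds=(1-2p\gamma)\log(1/\varepsilon),\qquad EX(0)^2\le\frac1{I(s_0)}\le C\varepsilon^{\gamma-1}.$$

Integrating (7) over $[t_i-s_1,t_i]$ gives

$$y(t_i)=Y_0^\varepsilon+\int\pi_pw\,ds+\sqrt\varepsilon\int\pi_p\,\sigma_{p-1}(x)\,dW+O(\varepsilon),$$

with $Y_0^\varepsilon$ known at the start of this window. Multiply by $X(0)$ and take expectations. Since $X$ is a martingale and $w$ is adapted,

$$E[X(0)y(t_i)]=-E\int U^\sharp w\,ds+\sqrt\varepsilon\,\mathcal L\,\big(\sqrt{a_i}+o(1)\big). \tag{43}$$

Put $F=y(t_i)+\|w_3\|_1$. By (24), (27) and $y(t_i)\le C\rho$, we have $EF+EF^2=O(\delta)$. The martingale $X$ is Gaussian. The inequalities of Hölder and Doob therefore give, for large $k$,

$$E\big[F\sup|X|\big]\le C_{k,\gamma}\,\varepsilon^{(\gamma-1)/2}\delta^{1-1/k}=o(\sqrt\varepsilon).$$

Also $E\int|U^\sharp w_2|\,ds\le C_\gamma(\mathcal L\,s_1\delta)^{1/2}=o(\sqrt\varepsilon)$. Thus (43) becomes

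$$E\int U^\sharp w_1\,ds=\sqrt\varepsilon\,\mathcal L\,\big(\sqrt{a_i}+o(1)\big).$$

By the Schwarz inequality, $E\int_{t_i-s_1}^{t_i}w_1^2dt\ge\varepsilon\mathcal L\,(a_i-o(1))$. Sum over $i$, use (28), and let $\gamma\to0$. This proves (41). ∎

## 6. Relation to previous results

### 6.1. The multipliers

The multiplier of [2] is a $p$-fold integral of $\mu$, as shown in [3]. It is $\mu$ itself which determines the local safety margin. By (10), the clearance on an arc scales as $\eta^{-(2r-1)/m}$.

The singular part of $\mu$ does not enter (36). In particular, the infinite sequences of touch points found in [4] contribute nothing at that order.

### 6.2. First order constraints and matched noise

Formally setting $p=r=1$ in (36) gives the exponent $2/3$ of [9] and [10]. The process of Theorem 1 is the higher order counterpart of the diffusion of [11].

When $\sigma=G$ and the control cost is $\frac12|u|^2$, a logarithmic transformation relates Problem (I) to a conditioned diffusion, as in [13]. Then $r=p$, and the relation between $h$ and $\theta$ is the one known from small ball estimates for integrated Brownian motion [21]. For $r<p$ this transformation is unavailable, because the control does not act in the direction of the noise.

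For $\sigma=\mathrm{Id}$, the case of vanishing viscosity, we have $r=1$. The exponents in (36) are then $4/7,\ 6/11,\ 8/15,\dots$ for $p=2,3,4,\dots$, and they decrease to $1/2$.

## 7. A third order problem

The third order example of [3] is

$$\text{Minimize }\int_0^1\tfrac12u^2dt,\qquad\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=u,\qquad x_1\le\bar x,$$

with $x(0)=(0,1,2)$ and $x(1)=(0,-1,2)$. We replace the terminal condition by the linear terminal cost $\lambda(1)^Tx(1)$, using the adjoint computed there. By strict convexity the optimal trajectory is unchanged, and Assumptions 1–5 hold.

For $9/40<\bar x<3/8$, that trajectory has one touch point, at $t=\frac12$, with impulse $\nu=20480(\frac38-\bar x)$. With $s=|t-\frac12|$, its clearance has the form

$$y^*=\tfrac{40}3\big(\bar x-\tfrac9{40}\big)s^2+As^4-\tfrac\nu{240}s^5 .$$

The function $y^*/s^2$ has no interior minimum on $[0,\frac12]$ and is positive at both ends. Hence Theorem 4 applies.

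Add $\sqrt\varepsilon\,dW$ to the equation for $x_r$. Then $a=b=1$, and

$$V(\varepsilon)-V(0)\sim\begin{cases}\hat\kappa_{3,1}\,\nu^{8/9}\,\varepsilon^{5/9},&r=1,\\[2pt]\hat\kappa_{3,2}\,\nu^{4/7}\,\varepsilon^{5/7},&r=2,\\[2pt]\tfrac12\,\varepsilon\log(1/\varepsilon),&r=3.\end{cases} \tag{44}$$

## 8. A problem with a boundary arc

Consider a chain of $p$ integrators with a free terminal state:

$$\text{Minimize }\int_0^T\big(\tfrac12u^2+x_1\big)dt,\qquad x_1^{(p)}=u,\qquad x_1\ge0,\qquad x_1(0)>0.$$

Again add $\sqrt\varepsilon\,dW$ to the equation for $x_r$. Conditions (4) give $\mu=1+(-1)^p(x_1^*)^{(2p)}$ on $(0,T)$ in the sense of distributions. Almost everywhere on the contact set, all derivatives of $x_1^*$ up to order $2p$ vanish, so $\eta=1$ there. Theorem 3 yields

$$\lim_{\varepsilon\to0}\frac{V(\varepsilon)-V(0)}{\varepsilon^{2p/(4p-2r+1)}}=\kappa_{p,r}\,\operatorname{meas}\{t:x_1^*(t)=0\}. \tag{45}$$

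This holds however the boundary is reached.

For an explicit case take $p=3$, $T>1$, and the initial state of $x_1^*=[(1-t)^+]^6/720$. This trajectory satisfies (4) and (5), so it is optimal. The limit in (45) is $\kappa_{3,r}(T-1)$. The exponents are $6/11$, $2/3$ and $6/7$ for $r=1,2,3$. For each $r$, the arc is asymptotically more expensive than the touch point in (44).

## 9. Conclusions

Under Assumptions 1–5, a higher order state constraint can be kept with probability one at a cost which vanishes with the noise, even when the noise acts on a lower derivative than the control. The density of the multiplier determines the term (36) and the scale of the clearance. The law of the rescaled clearance depends only on $p$ and $r$. Finitely many nondegenerate touch points give the smaller terms (40) and (41).

The constants $\kappa_{p,r}$ and $\hat\kappa_{p,r}$ are defined by convex problems, and we have no closed form for them. For purely singular multipliers outside the scope of Theorem 4, we have shown only that the change in cost is $o(\varepsilon^{2p/m})$. Control bounds and several simultaneous constraints have not been treated.
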